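\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}

\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\J}{\mathfrak{J}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Bante}{\mathcal{B}_{\mathrm{exante}}}
\newcommand{\Bpost}{\mathcal{B}_{\mathrm{expost}}}

\title{Scoring Rule Design under Partial Knowledge:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the design of a bounded proper scoring rule that maximizes an agent's worst-case gain from acquiring a signal. Chen and Yu~\cite{CY} give a fully polynomial-time approximation scheme for two infinite collections of information structures in which the agent's prior is unknown. Their analysis couples posterior distributions to bound their earth mover's distance.

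We prove their theorem from one observation: the expected unspent budget is a monotone, homogeneous function of the joint distribution of state and signal. The observation applies to both collections and both notions of boundedness, and posteriors are never compared. The proof also covers signals that reveal the state. For priors in $[\delta,1-\delta]$ and a budget on expected payments, it improves the dependence of the running time on $1/\delta$ from polynomial to polylogarithmic.
\end{abstract}

\section{Introduction}

A proper scoring rule pays a forecaster so that honesty is his best policy. When he can also improve his forecast by studying a costly signal, the choice of rule determines how much that study is worth to him. Which rule should a principal with a fixed budget offer? Hartline, Li, Shan, and Wu~\cite{HLSW} answer this question for a principal who knows the joint distribution of the state and the signal, called the information structure. Often she knows less. For instance, she may know the accuracy of a medical test but not what the physician believed before ordering it.

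Chen and Yu~\cite{CY} model such a principal as knowing only a collection of information structures, over which she maximizes the smallest gain from the signal. Their main theorem~\cite[Theorem~3.4]{CY} is a fully polynomial-time approximation scheme (FPTAS), with additive error $\epsilon$, for priors ranging over $[\delta,1-\delta]$. The signal either comes from a known experiment or is $\rho$-correlated with the state, and the budget $B$ takes one of two forms.
\begin{enumerate}
\item Every payment lies in $[0,B]$. Here their running time is polynomial in $B$ and $1/\epsilon$.
\item Every expected payment for a truthful report lies in $[0,B]$. Here their running time is polynomial in $B$, $1/\epsilon$, and $1/\delta$.
\end{enumerate}
We give a short, self-contained proof of the whole theorem, with $\log(1/\delta)$ in place of $1/\delta$ (Theorem~\ref{thm:main}).

\paragraph{Organization and contribution of technical results}
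Section~\ref{sec:model} states the problem in terms of convex functions. We keep Chen and Yu's plan of solving a linear program for a finite grid of priors. Section~\ref{sec:finite} gives a version of that program with no subgradient variables and only linearly many constraints.

The substance of the theorem is that a rule optimized on the grid also performs well between grid points. Chen and Yu use three lemmas for this~\cite[Lemmas~3.5--3.7]{CY}. The first bounds the change in gain by the earth mover's distance between posteriors, with a separate slope estimate for each budget. The second bounds that distance by a total variation distance, using a coupling and an estimate on Bayes' rule. The third computes the total variation distance for each collection.

In Section~\ref{sec:infinite} we replace all three by Lemma~\ref{lem:ratio}, which is read off from a single formula. Under either budget no payment exceeds $B$, so the agent minimizes a \emph{nonnegative} loss, namely $B$ minus his payment. If every joint probability changes by a factor close to one, then so does his minimum expected loss, however steep the rule is. A geometric grid of prior odds finishes the proof. Besides elementary convexity, the only tool is the polynomial-time solvability of linear programs.

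The slope estimate in~\cite{CY} for the second budget requires posteriors bounded away from $0$ and $1$, which fails if some signal reveals the state. Our proof has no such requirement. Appendix~\ref{app:compare} gives the details of this comparison and is not used in the proof.

\paragraph{Related work}
The closest work is~\cite{CY}, to which the model, the theorem, and the strategy of discretizing the prior are due. We know of no other proof of the theorem. Linear programs for finite instances appear in~\cite{HLSW,CY}. Our Lemma~\ref{lem:bounded} is a variant of the fact that bounded payments need only be checked at the extreme reports~\cite[Lemma~3.1]{HLSW}. Our interpolation step extends the three-point interpolation with which both papers derive $v$-shaped optimal rules for a known prior. Guo et al.~\cite{Guo} use coverings and couplings in robust forecast aggregation. For a known information structure, Papireddygari and Waggoner~\cite{PW} minimize payments under limited liability, and Liu and Saona~\cite{LS} treat risk-averse agents.

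The ingredients of Lemma~\ref{lem:ratio} are classical. Writing a Bayes risk as a minimum of linear functions is standard in decision theory~\cite{DeGroot,GD}. For bounded losses, continuity of the value in total variation is known even for zero-sum games~\cite{GPR,HY}. Comparing nonnegative expectations through probability ratios is familiar from differential privacy~\cite{MT}, and geometric grids are a standard device in approximation schemes. Our contribution is to notice that these suffice here, including for the second budget, under which losses have no uniform bound.

\section{Model and Preliminaries}\label{sec:model}

We recall the model of~\cite{CY} in Section~\ref{sec:costly} and its convex formulation in Section~\ref{sec:savage}.

\subsection{Scoring Rules and Costly Information}\label{sec:costly}

The state is $W\in\{0,1\}$. An agent who reports probability $x$ for $W=1$ is paid $PS(\omega,x)$ when $W=\omega$.

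\begin{definition}
Let $u_x(y)=(1-y)PS(0,x)+yPS(1,x)$ be the expected payment for report $x$ under belief $y$. The rule $PS$ is \emph{proper} if $u_y(y)\ge u_x(y)$ for all $x,y\in[0,1]$. Given $B>0$, it is \emph{ex-post bounded} if $u_x(0),u_x(1)\in[0,B]$ for all $x$, and \emph{ex-ante bounded} if $u_x(x)\in[0,B]$ for all $x$.
\end{definition}

\paragraph{Information structures}
The agent may observe a signal in a finite set $\cS$. An \emph{information structure} is a distribution $P$ on $\{0,1\}\times\cS$. Its \emph{prior} is $\pi=\sum_sP(1,s)$. We write $P(s)=P(0,s)+P(1,s)$. When $P(s)>0$, the \emph{posterior} after signal $s$ is $X(s)=P(1,s)/P(s)$. We regard $X$ as a random variable; its mean is $\pi$.

\paragraph{Partial knowledge}
The principal knows a collection $\cP$ that contains $P$. The main theorem concerns two collections of the form $\{P_\pi:\pi\in[\delta,1-\delta]\}$, where $0<\delta\le1/2$ and $P_\pi$ has prior $\pi$. Put $p_1=\pi$ and $p_0=1-\pi$.

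\begin{example}[homogeneous experiment]\label{ex:experiment}
The conditional distribution $\sigma$ of the signal given the state is fixed:
\[
P_\pi(\omega,s)=\sigma(s\mid\omega)\,p_\omega .
\]
\end{example}

\begin{example}[$\rho$-correlated signal]\label{ex:rho}
Fix $\rho\in[0,1]$ and $\cS=\{0,1\}$. The signal is a copy of the state with probability $\rho$ and a fresh draw from the prior with probability $1-\rho$:
\[
P_\pi(\omega,s)=\rho\,\mathbf{1}[s=\omega]\,p_\omega+(1-\rho)\,p_\omega p_s .
\]
\end{example}

\subsection{Convex Representation of Proper Scoring Rules}\label{sec:savage}

We use the representation of McCarthy and Savage~\cite{McCarthy,Savage}. If $PS$ is proper, then $H(y)=u_y(y)=\max_xu_x(y)$ is convex, and $u_x$ is a supporting line of $H$ at $x$. Conversely, choosing a supporting line $u_x$ of a convex function at each $x$ defines a proper rule $PS(\omega,x)=u_x(\omega)$. The agent expects $H(\pi)$ without the signal and $\E_PH(X)$ with it, so his \emph{information gain} is
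\[
\J_P(H)=\E_PH(X)-H(\pi).
\]

Let $\Bante$ be the set of all convex functions $H:[0,1]\to[0,B]$. It includes functions with infinite slope at the endpoints, such as that of the log rule. Let $\Bpost\subseteq\Bante$ consist of those that have, at every point, a supporting line $u$ with $u(0),u(1)\in[0,B]$. The following lemma, proved in Appendix~\ref{app:bounded}, describes $\Bpost$ by function values alone.

\begin{lemma}\label{lem:bounded}
A function $H\in\Bante$ belongs to $\Bpost$ if and only if
\begin{equation}\label{eq:post}
H(x)\ge xH(1)\quad\text{and}\quad H(x)\ge(1-x)H(0)\qquad\text{for all }x\in[0,1].
\end{equation}
\end{lemma}

\begin{problem}\label{prob}
Given $\cP$ and $\cB\in\{\Bante,\Bpost\}$, maximize $\inf_{P\in\cP}\J_P(H)$ over $H\in\cB$. We call $H\in\cB$ \emph{$\epsilon$-optimal} if
\[
\inf_{P\in\cP}\J_P(H)\ \ge\ \sup_{H'\in\cB}\,\inf_{P\in\cP}\J_P(H')-\epsilon .
\]
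\end{problem}

Numerical inputs are rationals written in binary. We use Khachiyan's theorem~\cite{Khachiyan}: an optimal solution of a feasible rational linear program with bounded objective can be found in time polynomial in the program's encoding length.

\section{Main Results}

Section~\ref{sec:finite} solves Problem~\ref{prob} exactly for finite collections. Section~\ref{sec:infinite} derives the FPTAS for Examples~\ref{ex:experiment} and~\ref{ex:rho}.

\subsection{Finite Collections of Information Structures}\label{sec:finite}

\begin{theorem}[{cf.~\cite[Theorem~3.3]{CY}}]\label{thm:finite}
Let $\cP$ be finite and nonempty. In either bounded setting, Problem~\ref{prob} has a piecewise linear optimal solution. It can be computed in polynomial time from a linear program with $O(|\cP||\cS|)$ variables and constraints.
\end{theorem}

The gains involve the values of $H$ at only finitely many points. Joining those values by straight segments preserves both convexity and the budget, so it suffices to optimize over the values. Appendix~\ref{app:finite} writes out the program and the proof.

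\subsection{Infinite Collections of Information Structures}\label{sec:infinite}

\begin{theorem}\label{thm:main}
Let $\cP$ be as in Example~\ref{ex:experiment} or~\ref{ex:rho}, let $B,\epsilon>0$, and put $N=\lceil4B/\epsilon\rceil$. In either bounded setting, an $\epsilon$-optimal piecewise linear scoring rule can be computed in time polynomial in $B/\epsilon$ and the length of the input. The algorithm solves at most one linear program, with $O(n|\cS|)$ variables and constraints, where
\[
n\le
\begin{cases}
1+2N\log_2N&\text{in the ex-post setting,}\\
1+2N\log_2(1/\delta)&\text{in the ex-ante setting.}
\end{cases}
\]
\end{theorem}

This contains~\cite[Theorem~3.4]{CY}, whose statement leaves the dependence on $|\cS|$ and on bit lengths implicit.

The algorithm is as follows. In the ex-post setting with $\delta\le\epsilon/B$, return $H=0$. Otherwise put $r=1+1/N$, form the grid
\[
\Pi=\Bigl\{\pi\in[\delta,1-\delta]:\ \frac{\pi}{1-\pi}=r^k\,\frac{\delta}{1-\delta}\ \text{ for some integer }k\ge0\Bigr\},
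\]
and return the rule that Theorem~\ref{thm:finite} gives for $\{P_\pi:\pi\in\Pi\}$. The analysis rests on the next lemma.

\begin{lemma}\label{lem:ratio}
Let $H\in\Bante$ be piecewise linear and let $0<\lambda\le1$. If two information structures satisfy $P\ge\lambda Q$ and $Q\ge\lambda P$ entrywise, then
\[
|\J_P(H)-\J_Q(H)|\le2(1-\lambda)B .
\]
\end{lemma}

\begin{proof}
Write $H$ as the maximum of a finite set $U$ of lines, and let $R(P)=B-\E_PH(X)\in[0,B]$ be the expected unspent budget. Every line $u$ satisfies $P(s)\,u(X(s))=\sum_\omega P(\omega,s)\,u(\omega)$, so
\begin{equation}\label{eq:risk}
R(P)=\sum_{s\in\cS}\ \min_{u\in U}\ \sum_{\omega\in\{0,1\}}P(\omega,s)\bigl(B-u(\omega)\bigr),
\end{equation}
where signals of probability zero contribute zero. The coefficients $B-u(\omega)$ are nonnegative because $u\le H\le B$. Hence
\[
R(P)\ge\lambda R(Q)\ge R(Q)-(1-\lambda)B .
\]
By symmetry, the terms $\E H(X)$ in the two gains differ by at most $(1-\lambda)B$. Merging all signals into one preserves the hypothesis and turns the posterior into the prior, so the same bound holds for the terms $H(\pi)$.
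\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose first that $\cB=\Bpost$ and $\delta\le\epsilon/B$. For any $H'\in\cB$, convexity and~\eqref{eq:post} give
\[
\J_{P_\delta}(H')\le\delta H'(1)+(1-\delta)H'(0)-H'(\delta)\le\delta H'(1)\le\epsilon .
\]
So the optimum is at most $\epsilon$, and $H=0$ is $\epsilon$-optimal.

Otherwise let $H\in\cB$ be the optimal rule for the grid. Given $\pi\in[\delta,1-\delta]$, let $\pi'$ be the largest grid point with $\pi'\le\pi$. Then
\[
\frac{\pi}{\pi'}\cdot\frac{1-\pi'}{1-\pi}\le r,
\]
and both fractions are at least $1$. Thus passing from $\pi$ to $\pi'$ changes each of $p_0,p_1$ by a factor in $[1/r,r]$. In both examples, each entry of $P_\pi$ is a fixed nonnegative combination of products of at most two of these numbers. Lemma~\ref{lem:ratio} therefore applies to $P_\pi$ and $P_{\pi'}$ with $\lambda=r^{-2}\ge1-2/N$, and their gains differ by at most $4B/N\le\epsilon$. For every $H'\in\cB$, optimality of $H$ on the grid now gives
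\[
\J_{P_\pi}(H)+\epsilon\ \ge\ \min_{\tau\in\Pi}\J_{P_\tau}(H)\ \ge\ \min_{\tau\in\Pi}\J_{P_\tau}(H')\ \ge\ \inf_{P\in\cP}\J_P(H').
\]
As $\pi$ was arbitrary, $H$ is $\epsilon$-optimal.

It remains to bound $n=|\Pi|$. Every grid index satisfies $r^k\le\delta^{-2}$, and $r^N\ge2$, so $k\le2N\log_2(1/\delta)$. In the ex-post setting the grid is built only when $1/\delta<B/\epsilon\le N$. Finally, $r^k$ has $O(1+k\log(N+1))$ bits, so the finite instance can be written down in the claimed time, and Theorem~\ref{thm:finite} applies.
\end{proof}

\begin{remark}\label{rem:general}
The same proof works for any family $P_\pi$ with prior $\pi$ whose entries are given polynomials in $p_0,p_1$ with nonnegative coefficients and degree at most $D$. Take $N=\lceil2DB/\epsilon\rceil$ and $\lambda=r^{-D}\ge1-D/N$.
\end{remark}

\section{Conclusion}

Chen and Yu's approximation theorem follows from the monotonicity and homogeneity of the expected unspent budget. Comparing information structures by ratios of their joint probabilities gives one stability estimate for both budgets. It places no restriction on the posteriors, and it leads to a grid whose size grows only logarithmically as the priors approach certainty.

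\appendix

\section{Proof of Lemma~\ref{lem:bounded}}\label{app:bounded}

If $H\in\Bpost$, take a supporting line $u$ at $1$ with $u(0)\ge0$. Then
\[
H(x)\ge u(x)=(1-x)u(0)+xH(1)\ge xH(1).
\]
The other inequality is symmetric.

Conversely, assume~\eqref{eq:post}. The lines $xH(1)$ and $(1-x)H(0)$ support $H$ at $1$ and at $0$ respectively, and take values in $[0,B]$. At a point $0<x<1$, any supporting line $u$ satisfies $u\le H\le B$ and
\[
(1-x)u(0)=H(x)-xu(1)\ge H(x)-xH(1)\ge0 .
\]
So $u(0)\ge0$, and symmetrically $u(1)\ge0$.\qed

\section{Proof of Theorem~\ref{thm:finite}}\label{app:finite}

Let $Z=\{0=z_0<\dots<z_m=1\}$ consist of $0$, $1$, and all priors and posteriors arising in $\cP$, so that $|Z|\le|\cP|(|\cS|+1)+2$. For $H\in\cB$, the function that interpolates $H$ linearly between consecutive points of $Z$ has the same gains on $\cP$. It is convex, takes values in $[0,B]$, lies above $H$, and agrees with $H$ at $0$ and $1$. In particular it satisfies~\eqref{eq:post} whenever $H$ does, so it belongs to $\cB$.

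We may therefore optimize over interpolants, described by their values $h(z)$ for $z\in Z$. An interpolant is convex exactly when its slopes are nondecreasing, and it lies above or below a line exactly when it does so on $Z$. By Lemma~\ref{lem:bounded}, Problem~\ref{prob} is thus the linear program of maximizing $t$ subject to
\begin{align*}
&\E_Ph(X)-h(\pi)\ge t
&&\text{for }P\in\cP\text{ with prior }\pi,\\
&\frac{h(z_i)-h(z_{i-1})}{z_i-z_{i-1}}\le\frac{h(z_{i+1})-h(z_i)}{z_{i+1}-z_i}
&&\text{for }0<i<m,\\
&0\le h(z)\le B
&&\text{for }z\in Z,\\
&h(z)\ge zh(1),\quad h(z)\ge(1-z)h(0)
&&\text{for }z\in Z\text{ (ex-post only).}
\end{align*}
The program has the stated size, and its coefficients are computable in polynomial time. The zero vector is feasible and the constraints force $t\le B$, so an optimum exists and can be found in polynomial time.

To obtain the payments, score a report $x$ by $u(\omega)$, where $u$ is the line of a segment of the optimal interpolant containing $x$. Each such line supports the interpolant at an interior point. In the ex-post setting its payments therefore lie in $[0,B]$, by Appendix~\ref{app:bounded}.\qed

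\section{Additional Details for Section~\ref{sec:infinite}}\label{app:compare}

This appendix compares Lemma~\ref{lem:ratio} with estimates through the total variation distance $d_{TV}(P,Q)=\frac12\sum_{\omega,s}|P(\omega,s)-Q(\omega,s)|$ and the earth mover's distance $d_{EM}$ between posteriors. The latter is the supremum of $\E_Pf(X)-\E_Qf(X)$ over $1$-Lipschitz functions $f$.

\paragraph{Ex-ante setting}
Neither distance alone controls the gain. Let $W$ be uniform and $0<\gamma<1/2$. Under $P$ let the signal equal $W$, and under $Q$ let it be $W$ flipped with probability $\gamma$. Both distances equal $\gamma$. Yet the ex-ante bounded function $H(x)=B\max\{0,1-(1-x)/\gamma\}$ has $\J_P(H)=B/2$ and $\J_Q(H)=0$.

Accordingly, \cite[Lemma~3.5]{CY} assumes that all posteriors lie in $[1/L,1-1/L]$ and loses a factor $L$. This $L$ depends on $\sigma$ or $\rho$ as well as on $\delta$, and no finite $L$ exists if a signal reveals the state. The grid in Theorem~\ref{thm:main} does not depend on $\sigma$ or $\rho$.

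\paragraph{Ex-post setting}
Here the lines in~\eqref{eq:risk} can be chosen with $B-u(\omega)\in[0,B]$. Then $R(P)$ is a minimum of expectations of $[0,B]$-valued functions, so $|R(P)-R(Q)|\le B\,d_{TV}(P,Q)$. Merging signals as before gives
\[
|\J_P(H)-\J_Q(H)|\le2B\,d_{TV}(P,Q).
\]
Both examples are generated from at most two independent draws from the prior, so $d_{TV}(P_\pi,P_{\pi'})\le2|\pi-\pi'|$. Thus~\eqref{eq:risk} also justifies a uniform grid of $O(N)$ priors, as used in~\cite{CY}, which saves the factor $\log N$ in this setting.

Chen and Yu reach the displayed inequality through the bound $d_{EM}\le d_{TV}$~\cite[Lemma~3.6]{CY}. That intermediate bound needs a larger constant. Take signals $a,b$ with
\[
P(1,a)=P(0,b)=\tfrac12,\qquad Q(1,a)=Q(1,b)=\tfrac14,\quad Q(0,b)=\tfrac12 .
\]
Then $d_{TV}=1/4$, while $f(x)=|x-1/3|$ gives $d_{EM}\ge1/2-1/6=1/3$. This affects only constants in their argument, and the derivation from~\eqref{eq:risk} shows that their final constant $2B$ is valid.

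\end{document}
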